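\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}

\title{One Entrywise Product Yields Bicriteria Guarantees for\\
Masked Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Masked low-rank approximation} asks for a rank-$k$ matrix that fits
$A\in\R^{n\times n}$ on the entries selected by a binary mask $W$. Musco,
Musco, and Woodruff proved that an ordinary low-rank approximation of the
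zero-filled matrix $A\circ W$ solves this problem up to additive error, once
the rank is raised to $k\cdot 2^{c}$, where $c$ is the randomized
communication complexity of $W$. Their proof selects a good partition into
rectangles and solves an auxiliary approximation problem on each accepting
rectangle.

We give a proof that needs neither step. Multiply any rank-$k$ solution
entrywise by the random output matrix of the protocol. The product has rank at
most $k\cdot 2^c$, and its expected error can be read off from a single entry.
This gives the full theorem, with the same rank and constants, for every
entrywise norm and for both one-sided and two-sided error. The argument also
covers tensors and masks of low approximate rank. For Boolean factorization, it
lowers the approximation factor from $2^{N}$ to $1$, where $N$ is the
nondeterministic communication complexity of the mask.
\end{abstract}

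\section{Introduction}

When some entries of a data matrix are missing or corrupted, a low-rank model
should be judged only on the others. Writing $\circ$ for the entrywise product,
we are led to the following problem.

\begin{problem}[Masked Low-Rank Approximation]\label{prob}
The input is $A\in\R^{n\times n}$, a mask $W\in\{0,1\}^{n\times n}$, and an
integer $k$. Minimize $\norm{(A-X)\circ W}_F^2$ over matrices $X$ of rank at
most $k$. We call the infimum $OPT$.
\end{problem}

Problem~\ref{prob} is NP-hard, and the infimum need not be attained
\cite{GG11}. A popular heuristic is \emph{zero-filling}: return a near-optimal
rank-$k'$ approximation of $A\circ W$, for some $k'\ge k$.

\subsection{Existing Work}

Musco, Musco, and Woodruff \cite{MMW21} analyzed zero-filling through the
two-party function $f(i,j)=W_{i,j}$. They showed that the rank need only grow
by a factor exponential in the randomized communication complexity of $f$. For
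example, $k'=O(k/\epsilon)$ suffices for error
$OPT+\epsilon\norm{A\circ W}_F^2$ when $W$ hides the diagonal. Theirs is the
only earlier proof of the general theorem that we know. Their appendix has a
second argument, based on leverage scores, for masks with few zeros per column.

The closest work to ours in technique is by Woodruff and Yasuda
\cite[Lemma~2.1 and Theorem~1.2]{WY24}. They compare the output of the
algorithm with $X\circ W$, and use the classical inequality
$\rank(X\circ W)\le\rank(X)\rank(W)$ to obtain relative Frobenius error with
$k'=k\cdot\rank(W)$. This covers protocols that never err. It does not give the
randomized theorem: the mask that hides the diagonal already has rank $n$.
Bhaskara, Ruwanpathirana, and Wijewardena \cite{BRW21} prove additive
guarantees for a different, greedy algorithm under different hypotheses.

\subsection{Our Contributions}

\paragraph{Main Results:}
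We give a simpler proof of the two main theorems of \cite{MMW21}. Below,
$R_{\epsilon_1,\epsilon_2}(f)$ is the public-coin communication complexity of
$f$ with error at most $\epsilon_1$ on its ones and $\epsilon_2$ on its zeros.
In the notation of \cite{MMW21},
$R_{\epsilon,0}(f)=R^{1\text{-sided}}_\epsilon(\neg f)$ and
$R_{\epsilon,\epsilon}(f)=R_\epsilon(f)$.

\begin{theorem}[{\cite[Theorem~1]{MMW21}}]\label{thm:one}
For $k'=k\cdot 2^{R_{\epsilon,0}(f)}$, zero-filling gives a rank-$k'$ matrix
$L$ with
\[
\norm{(A-L)\circ W}_F^2\le OPT+2\epsilon\norm{A\circ W}_F^2 .
\]
A randomized algorithm finds $L$ in $O(\nnz(A))+n\cdot\poly(k'/\epsilon)$ time.
\end{theorem}

\begin{theorem}[{\cite[Theorem~2]{MMW21}}]\label{thm:two}
For $k'=k\cdot 2^{R_{\epsilon,\epsilon}(f)}$, zero-filling gives a rank-$k'$
matrix $L$ with
\[
\norm{(A-L)\circ W}_F^2\le OPT+2\epsilon\norm{A\circ W}_F^2
+\epsilon\norm{L_{opt}\circ(1-W)}_F^2
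\]
for every rank-$k$ matrix $L_{opt}$ that attains $OPT$. The time bound is as in
Theorem~\ref{thm:one}.
\end{theorem}

Both are cases of a theorem for arbitrary entrywise norms
\cite[Theorem~17]{MMW21}, which we prove as Theorem~\ref{thm:main}. In the
Boolean setting, the simpler argument gives a stronger result. Let $N(f)$ be
the nondeterministic communication complexity of $f$, and let $\norm{\cdot}_0$
count nonzero entries.

\begin{theorem}[Nondeterministic Protocols $\rightarrow$ Lossless Boolean
Approximation]\label{thm:bool}
Let $A,W,L\in\{0,1\}^{n\times n}$ and $k'\ge k\cdot2^{N(f)}$. Suppose that
$\norm{A\circ W-L}_0\le\norm{A\circ W-Y}_0+\Delta$ for every $Y$ of Boolean
rank at most $k'$. Then every $X$ of Boolean rank at most $k$ satisfies
\[
\norm{(A-L)\circ W}_0\le \norm{(A-X)\circ W}_0+\Delta .
\]
\end{theorem}

In \cite[Theorem~4]{MMW21}, the first term on the right carries a factor
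$2^{N(f)}$.

\subsection{Our Techniques}

As in \cite{MMW21}, it is enough to show that \emph{some} rank-$k'$ matrix is
close to $A\circ W$. The proof there takes about a page. It fixes the coins of
the protocol so that a combined error, weighted by $A$ and $L_{opt}$, is small.
It then takes an optimal rank-$k$ approximation on every accepting rectangle
and assembles the pieces. To bound the error of the result, it splits the norm
along the accepting region, compares the pieces with $L_{opt}$, and splits
again along $W$.

We use the matrix $X\circ M$, where $X$ is any rank-$k$ solution and $M$ is the
random table of the protocol's answers. This is the comparison matrix of
\cite{WY24}, with $M$ in place of $W$. The observation that handles the errors
of the protocol is:
\begin{center}
\emph{Each entry of $A\circ W-X\circ M$ is the corresponding entry of one of\\
three fixed matrices, and their norms are the three terms of the bound.}
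\end{center}
No coins are selected, no auxiliary problem is solved, and no norm is split
into regions. The protocol enters only through the rank of $M$ and the error
probability of each entry.

The local optimizations are also the source of the factor $2^{N(f)}$ in the
Boolean case. Solutions chosen separately on overlapping rectangles can make
different mistakes, and these add up. Restrictions of a single $X$ agree
wherever they overlap.

\subsection{Road Map}
\begin{description}
\item[Section~\ref{sec:pre}] Notation and the communication model.
\item[Section~\ref{sec:main}] The proof of the main theorem, followed by two
further consequences.
\item[Section~\ref{sec:other}] Tensors and Boolean matrices.
\end{description}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Conventions}

``Rank-$k$'' means rank at most $k$. The complementary mask is $1-W$, and
$\nnz(A)$ is the number of nonzero entries of $A$. We use the word ``norm'' in
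the broad sense of \cite{MMW21}.

\begin{definition}[Entrywise Norm]\label{def:norm}
For a nondecreasing $g:[0,\infty)\to[0,\infty)$, put
$\norm{B}_\star=\sum_{i,j}g(|B_{i,j}|)$.
\end{definition}

The choice $g(x)=x^2$ gives $\norm{\cdot}_F^2$. For running times only, we use
a standard solver for the unmasked problem, as does \cite{MMW21}. An entry of
$W$ is assumed to be readable in constant time.

\begin{fact}[{\cite{CW13}; see \cite[Section~4]{Woo14}}]\label{fact:cw}
Given $B\in\R^{n\times n}$, a rank $r$, and $\epsilon\in(0,1)$, one can compute
in $O(\nnz(B))+n\cdot\poly(r/\epsilon)$ time the factors of a rank-$r$ matrix
$L$ such that, with probability at least $9/10$,
$\norm{B-L}_F^2\le(1+\epsilon)\min_{\rank Y\le r}\norm{B-Y}_F^2$.
\end{fact}

\subsection{Communication Complexity Models}\label{sec:cc}

Alice holds a row index $i$ and Bob a column index $j$. A deterministic
protocol of cost $c$ is a binary tree of depth at most $c$, with leaves labeled
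by outputs in $\{0,1\}$. Each internal node belongs to one player, who chooses
a child as a function of their own input. The \emph{output matrix} $M$ records
the label reached on each input $(i,j)$.

We recall the standard rank bound of Mehlhorn and Schmidt \cite{MS82}. For a
leaf $s$, let $a_s(i)\in\{0,1\}$ indicate that Alice, holding $i$, moves toward
$s$ at each of her nodes on the path to $s$. Define $b_s(j)$ likewise for Bob.
The input $(i,j)$ reaches $s$ exactly when $a_s(i)b_s(j)=1$. So $M$ is the sum
of $a_sb_s^T$ over the leaves labeled $1$, and $\rank M\le 2^c$.

\begin{definition}[Randomized Communication Complexity]\label{def:rand}
A random matrix $M\in\{0,1\}^{n\times n}$ \emph{has errors
$(\epsilon_1,\epsilon_2)$} if $\Pr[M_{i,j}=0]\le\epsilon_1$ whenever
$W_{i,j}=1$, and $\Pr[M_{i,j}=1]\le\epsilon_2$ whenever $W_{i,j}=0$. We write
$R_{\epsilon_1,\epsilon_2}(f)$ for the least $c$ such that the output matrix of
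some distribution over deterministic protocols of cost $c$ has these errors.
\end{definition}

\section{Bicriteria Approximation from an Entrywise Product}\label{sec:main}

Taking $X=L_{opt}$ in the next statement gives exactly
\cite[Theorem~17]{MMW21}.

\begin{theorem}[Randomized Protocols $\rightarrow$ Bicriteria
Approximation]\label{thm:main}
Let $\norm{\cdot}_\star$ be any entrywise norm and let
$k'\ge k\cdot2^{R_{\epsilon_1,\epsilon_2}(f)}$. Suppose that
$\norm{A\circ W-L}_\star\le\norm{A\circ W-Y}_\star+\Delta$ for every rank-$k'$
matrix $Y$. Then every rank-$k$ matrix $X$ satisfies
\[
\norm{(A-L)\circ W}_\star\le\norm{(A-X)\circ W}_\star
+\epsilon_1\norm{A\circ W}_\star+\epsilon_2\norm{X\circ(1-W)}_\star+\Delta .
\]
\end{theorem}

\begin{proof}
Let $M$ be the random output matrix of an optimal protocol. Since
$X\circ(ab^T)=\diag(a)X\diag(b)$, writing $M$ as a sum of rank-one matrices
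gives $\rank(X\circ M)\le k\cdot\rank M\le k'$. Hence, for every outcome of
$M$,
\begin{equation}\label{eq:compare}
\norm{(A-L)\circ W}_\star\le\norm{A\circ W-L}_\star
\le\norm{A\circ W-X\circ M}_\star+\Delta ,
\end{equation}
where the first step holds because zeroing entries cannot increase the norm.
Entry $(i,j)$ of $A\circ W-X\circ M$ equals entry $(i,j)$ of
\[
\begin{cases}
(A-X)\circ W & \text{if } M_{i,j}=W_{i,j},\\
A\circ W & \text{if } W_{i,j}=1 \text{ and } M_{i,j}=0,\\
-X\circ(1-W) & \text{if } W_{i,j}=0 \text{ and } M_{i,j}=1.
\end{cases}
\]
These events have probability at most $1$, $\epsilon_1$, and $\epsilon_2$.
Applying $g(|\cdot|)\ge0$ and summing over $(i,j)$,
\begin{equation}\label{eq:entry}
\E\norm{A\circ W-X\circ M}_\star\le\norm{(A-X)\circ W}_\star
+\epsilon_1\norm{A\circ W}_\star+\epsilon_2\norm{X\circ(1-W)}_\star .
\end{equation}
Now take expectations in \eqref{eq:compare}.
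\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:two}]
Apply Fact~\ref{fact:cw} with $B=A\circ W$ and $r=k'$. Here
$\nnz(B)\le\nnz(A)$ and the minimum is at most $\norm{B}_F^2$, so
Theorem~\ref{thm:main} applies with $\Delta=\epsilon\norm{A\circ W}_F^2$. For
Theorem~\ref{thm:one}, set $(\epsilon_1,\epsilon_2)=(\epsilon,0)$ and take the
infimum over $X$. For Theorem~\ref{thm:two}, set
$\epsilon_1=\epsilon_2=\epsilon$ and $X=L_{opt}$.
\end{proof}

This completes the proof of the main results. In particular,
Theorem~\ref{thm:one} holds whether or not $OPT$ is attained.

\subsection{Applications of the Argument}

Inequality \eqref{eq:entry} holds for every random binary $M$ with errors
$(\epsilon_1,\epsilon_2)$, regardless of its rank. Inequality
\eqref{eq:compare} holds for every real $M$ with $k\cdot\rank M\le k'$,
regardless of its errors. We can therefore replace communication complexity by
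smaller measures. The first is a binary, average-rank variant of probabilistic
rank \cite{AW17}.

\begin{corollary}[Expected Rank]\label{cor:exp}
Let $M$ be any random binary matrix with errors $(\epsilon_1,\epsilon_2)$. For
the squared Frobenius norm, Theorem~\ref{thm:main} holds for every integer
$k'\ge k\cdot\E[\rank M]$.
\end{corollary}

\begin{proof}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A\circ W$, padded
with zeros. The best rank-$s$ error is $T(s)=\sum_{i>s}\sigma_i^2$, and
$T(s)\ge T(k')+(k'-s)\sigma_{k'+1}^2$ for all integers $s\ge0$. Putting
$s=k\cdot\rank M$ and averaging gives
\[
T(k')\le\E\, T(k\cdot\rank M)\le\E\norm{A\circ W-X\circ M}_F^2 .
\]
Combine this with $\norm{(A-L)\circ W}_F^2\le T(k')+\Delta$ and
\eqref{eq:entry}.
\end{proof}

The public-coin partition bound \cite{JLV14} is the least expected number of
parts in a random labeled partition into rectangles that has the given errors.
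The rank of the label matrix is at most the number of parts. Thus
Corollary~\ref{cor:exp} also proves the strengthening of
Theorems~\ref{thm:one} and~\ref{thm:two} to this bound, which is noted in
\cite[Section~1.2.4]{MMW21}.

The same section asks about the approximate rank $\rank_\delta(W)$, the least
rank of a real matrix within $\delta$ of $W$ in every entry. It is remarked in
\cite[Section~1.3.2]{MMW21} that such an approximation would suffice. Here is a
precise version.

\begin{corollary}[Approximate Rank]\label{cor:approx}
If $g$ is convex, Theorem~\ref{thm:main} holds with
$\epsilon_1=\epsilon_2=\epsilon$ for every
$k'\ge k\cdot(\rank_{\epsilon/2}(W)+1)$.
\end{corollary}

\begin{proof}
Take a matrix attaining $\rank_{\epsilon/2}(W)$, add $\epsilon/2$ to each
entry, and divide by $1+\epsilon$. The resulting matrix $P$ has
$k\cdot\rank P\le k'$, so \eqref{eq:compare} holds with $P$ in place of $M$.
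Its entries lie in $[0,1]$ and within $\epsilon$ of those of $W$. Hence there
is a random binary $M$ with $\E M=P$, and it has errors $(\epsilon,\epsilon)$.
Since $g(|\cdot|)$ is convex, Jensen's inequality gives
$\norm{A\circ W-X\circ P}_\star\le\E\norm{A\circ W-X\circ M}_\star$. Now apply
\eqref{eq:entry}.
\end{proof}

Approximate rank can be far smaller than the original measure. There are masks
with $\rank_{1/3}(W)=O(\log^2 n)$ and
$2^{R_{1/3,1/3}(f)}=2^{\Omega(\sqrt{\log n})}$ \cite{CMS20}.

\section{Tensor and Boolean Approximation from the Same Product}
\label{sec:other}

\subsection{Tensors}

Let $A$ and $W$ be tensors of order $t$, and let rank mean the least number of
terms $u_1\otimes\cdots\otimes u_t$ that sum to a tensor. A number-in-hand
blackboard protocol is a tree as in Section~\ref{sec:cc}, with $t$ players who
each hold one index. Write $R^t_{\epsilon_1,\epsilon_2}(f)$ for the resulting
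complexity.

\begin{corollary}[Multiparty Protocols $\rightarrow$ Tensor Approximation]
Theorem~\ref{thm:main} holds for tensors of order $t$ whenever
$k'\ge k\cdot2^{R^t_{\epsilon_1,\epsilon_2}(f)}$.
\end{corollary}

\begin{proof}
The indicator of reaching a leaf is a product of $t$ indicators, one per
player. So a protocol of cost $c$ has an output tensor $M$ of rank at most
$2^c$. The entrywise product of $u_1\otimes\cdots\otimes u_t$ and
$a_1\otimes\cdots\otimes a_t$ is
$(u_1\circ a_1)\otimes\cdots\otimes(u_t\circ a_t)$, so
$\rank(X\circ M)\le k'$. Inequalities \eqref{eq:compare} and \eqref{eq:entry}
follow as before.
\end{proof}

Choosing $X$ with cost $OPT+\gamma$ and
$\Delta=\epsilon_3\norm{A\circ W}_\star$ gives the error bound of
\cite[Theorem~27]{MMW21}.

\subsection{Boolean Matrices}

A rectangle is a set $S\times T$ of positions. A binary matrix has Boolean rank
at most $k$ when its support is a union of at most $k$ rectangles, or
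equivalently when it is a Boolean product of an $n\times k$ and a $k\times n$
binary matrix. By the definition of nondeterministic complexity, the support of
$W$ is a union of at most $2^{N(f)}$ rectangles.

\begin{proof}[Proof of Theorem~\ref{thm:bool}]
Two rectangles intersect in a rectangle, so $X\circ W$ has Boolean rank at most
$k\cdot2^{N(f)}\le k'$. Therefore
\[
\norm{(A-L)\circ W}_0\le\norm{A\circ W-L}_0
\le\norm{A\circ W-X\circ W}_0+\Delta . \qedhere
\]
\end{proof}

For the mask that hides the diagonal, \cite[Corollary~30]{MMW21} gives error
$O(\log n)\cdot OPT+\Delta$ at Boolean rank $O(k\log n)$, where $OPT$ is now
the Boolean optimum. Theorem~\ref{thm:bool} gives $OPT+\Delta$ for the same
algorithm and rank.

\section{Open Questions}

Theorem~\ref{thm:main} allows every entrywise norm, while
Corollary~\ref{cor:exp} uses singular values and Corollary~\ref{cor:approx}
uses convexity. Does expected rank suffice, with no loss in the constants, for
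other norms? Does small approximate rank imply a comparable guarantee in the
$\ell_0$ norm?

\end{document}
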